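# The Communication Cost of Privacy-Preserving Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agency reports on an unknown state through a recommendation that must be independent of a protected attribute. For a binary state, He, Sandomirskiy, and Tamuz showed that one recommendation is best for every client, so the agency need not ask how it will be used. We measure the failure of this result with $m\ge 3$ states by counting the bits that a client with payoffs in $[0,1]$ must send to come within $\varepsilon$ of her best recommendation. If the belief induced by the attribute has a density bounded away from zero on some open set, she needs at least of order $\varepsilon^{-1/2}$ bits, even in an interactive dialogue. If the density is also bounded, this is tight up to logarithmic factors. If she chooses once from a menu, the worst case over attributes is $\Theta\big(\varepsilon^{-(m-1)/m}\log(1/\varepsilon)\big)$ bits, for each fixed $m\geq 3$.

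## 1 Introduction

Information is often produced by one party and used by many others. This arrangement works best when the producer does not need to know what the users want. An unconstrained producer can simply disclose everything. A producer who must conceal something has to choose what to sacrifice, and its clients may disagree about the choice.

Consider a credit bureau whose reports must be statistically independent of borrowers' medical records. Suppose that a borrower either repays or defaults. He, Sandomirskiy, and Tamuz (2021, Theorem 4) prove that some admissible report Blackwell dominates all others. The bureau can thus serve all lenders optimally without hearing from any of them.

Now suppose that a borrower may also repay early. The same authors give a three-state example with no dominant report, and leave the study of three or more states open. Their example does not show that the difficulty is serious: the reports it displays are all mixtures of just two, and a lender can name her favorite with one bit. One might hope that a short menu of reports, with length depending only on the number of states, always suffices. We show that it does not, and quantify how much the bureau must be told.

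**Main Results.** We fix the number of states $m\ge3$, normalize payoffs to $[0,1]$, and require each client to come within $\varepsilon$ of the best privacy-preserving recommendation for her own problem.

Theorem 1 applies to every attribute whose induced belief has a density bounded away from zero on some open set. Some client must then send at least of order $\varepsilon^{-1/2}$ bits. This holds even if the two parties can talk back and forth and the agency's messages are free. In particular, a menu needs exponentially many entries in $\varepsilon^{-1/2}$. When the density is also bounded, the bound on bits is attained up to logarithmic factors. For these attributes, the exponent jumps from $0$ to $1/2$ at the third state and does not change as further states are added.

Theorem 2 determines the worst case over all attributes for a client who chooses from a menu. The number of bits is $\Theta\big(\varepsilon^{-(m-1)/m}\log(1/\varepsilon)\big)$, including the logarithm.

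**Related Literature.** The closest work is by He, Sandomirskiy, and Tamuz (2021) and Strack and Yang (2024). The latter characterize privacy-preserving signals for general state spaces, connect the design problem to optimal transport, and recover dominance when only the posterior mean matters. Ercan (2026, §29) asks when a single perfectly private release is optimal for all tasks. Zhang (2026) computes the loss from a single release under local differential privacy. We know of no earlier lower bound for our problem that grows as $\varepsilon\to0$. An upper bound follows from Bronshtein (1976): describing the client's indirect utility to accuracy $\varepsilon$ takes of order $\varepsilon^{-(m-1)/2}$ bits. Our upper bounds are polynomially smaller for every $m\geq3$.

Several of our tools are borrowed. The transport formulation is a barycenter problem, as in Carlier and Ekeland (2010) and Xian, Yin, and Zhao (2023). Its dual involves the surplus function of discrete choice (Galichon and Salanié, 2022). The link between menu size and communication is familiar from auctions (Babaioff, Gonczarowski, and Nisan, 2017), and the link between communication and prices from Nisan and Segal (2006). We handle interaction by a version of the rectangle argument (Kushilevitz and Nisan, 1997). The upper bounds combine the dyadic boxes of discrepancy theory (Matoušek, 1999) with support reduction, which Anderes, Borgwardt, and Miller (2016) apply to exact barycenters.

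## 2 Model

The state $\omega$ takes values in $\Omega=\{0,\ldots,d\}$, and $m=d+1$. Signals take values in standard Borel spaces, and $p(s)\in\Delta(\Omega)$ is the posterior induced by a signal $s$. An *attribute* is a signal $s_1$ whose joint distribution with $\omega$ is commonly known. We write $q=p(s_1)$ and let $\mu$ be the distribution of $q$. The agency observes $(\omega,s_1)$ and can randomize. A *recommendation* is a signal $s_2$ independent of $s_1$.

We identify an action with its vector of payoffs in the $m$ states. A *decision problem* is thus a non-empty compact set $A\subseteq[0,1]^m$. Let
$$V(A,s_2)=\mathbb E\Big[\max_{b\in A}\,b\cdot p(s_2)\Big],\qquad V^*(A)=\sup_{s_2}V(A,s_2),$$
where the supremum is over recommendations. A recommendation is *$\varepsilon$-optimal* for $A$ if $V(A,s_2)\ge V^*(A)-\varepsilon$. Only the client knows $A$.

**Definition 1.** The *menu cost* $M(\varepsilon)$ of an attribute is the least integer $B$ such that some list of at most $2^B$ recommendations contains an $\varepsilon$-optimal one for every decision problem.

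A client might save bits by first hearing something about the borrower and then describing only the relevant part of her problem. In a *$B$-bit dialogue*, the parties alternate, with the agency speaking first and last. The agency's $B+1$ messages are unrestricted in length. They are drawn by fixed randomized rules from $(\omega,s_1)$ and the transcript so far. Each of the client's $B$ replies is one bit, which her strategy specifies as a function of the transcript so far.

**Definition 2.** The *dialogue cost* $D(\varepsilon)$ is the least $B$ for which there is a $B$-bit dialogue with the following property. For every decision problem, the client has a strategy that makes the transcript an $\varepsilon$-optimal recommendation.

Choosing from a menu is a dialogue, so $D(\varepsilon)\le M(\varepsilon)$. For $m=2$, the existence of a dominant recommendation gives $D(\varepsilon)=M(\varepsilon)=0$.

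## 3 Dialogues and Smooth Attributes

Our first result shows that, with a third state, communication is costly for a broad class of attributes.

**Theorem 1.** *Let $m\geq3$.*

*(i) If $\mu$ is at least a positive multiple of Lebesgue measure on some non-empty open subset of $\Delta(\Omega)$, then there is $c>0$ such that, for all small $\varepsilon$,*
$$D(\varepsilon)\ge c\,\varepsilon^{-1/2}.$$

*(ii) If $\mu$ has a bounded density, then there is $C$ such that, for all small $\varepsilon$,*
$$M(\varepsilon)\le C\,\varepsilon^{-1/2}\log^{2m-1}(1/\varepsilon).$$

Both assumptions hold if $\mu$ is uniform. They also hold if, given the state, $s_1$ is Gaussian in $\mathbb R^d$ with identity covariance and the $m$ means are affinely independent.

The proof is in the Appendix, and the idea is as follows. Privacy forces every value of the attribute to receive the same distribution of actions. For each value, these actions should be matched to states efficiently, and an efficient matching is supported by prices on the states.

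Consider actions that are attractive in only two states, and think of them as edges of a graph on $\Omega$. An action on the edge $\{0,1\}$ divides the attribute values into those where it is matched to state $0$ and those where it is matched to state $1$. With three states the graph can contain a triangle. The actions on the edge $\{1,2\}$ then move the prices and bend the dividing boundary. We use them to give the boundary $\varepsilon^{-1/2}$ independent ripples, up to a constant factor. With probability bounded away from zero, a nearly optimal transcript must trace these ripples, and only the client knows them.

For the upper bound, the client submits a shortlist of her actions with rounded payoffs, and the agency optimizes for the shortlist. We show that about $\varepsilon^{-1/2}$ actions suffice.

## 4 Menus and Arbitrary Attributes

Without a bounded density, menus can be much longer.

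**Theorem 2.** *For every $m\geq3$ there are $c,C,\varepsilon_0>0$, depending only on $m$, such that the following hold.*

*(i) Every attribute has $M(\varepsilon)\le C\,\varepsilon^{-(m-1)/m}\log(1/\varepsilon)$ for all $\varepsilon<\varepsilon_0$.*

*(ii) For each $\varepsilon<\varepsilon_0$, some attribute with finitely many values has $M(\varepsilon)\ge c\,\varepsilon^{-(m-1)/m}\log(1/\varepsilon)$.*

*(iii) A single attribute with countably many values has $M(\varepsilon)\ge c\,\varepsilon^{-(m-1)/m}$ for all $\varepsilon<\varepsilon_0$.*

In the proof of (ii), the client has one action near each of the $K^{m-1}$ sites of a grid, where $K$ is of order $\varepsilon^{-1/m}$. One group of attribute values forces any good recommendation to use most of the sites. A second group detects small displacements of the actions from their sites. As a result, a good recommendation must reflect of order $\log K$ bits per site. The displacements can be permuted within each slice of the grid without changing the attribute. This is where the third state is needed, since for $m=2$ a slice is a single point.

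We close with two remarks.

**Approximate Privacy.** The lower bounds on menus persist if the law of $(s_1,s_2)$ need only be within total variation distance $\varepsilon$ of the product of its marginals. Given $s_1$, couple $s_2$ maximally with a draw $s_2'$ from its unconditional law. Then $s_2'$ is independent of $s_1$ and differs from $s_2$ with probability at most $\varepsilon$. Every client loses at most $\varepsilon$ from the replacement, so the relaxed menu cost is at least $M(2\varepsilon)$.

**Open Questions.** We do not know the correct power of the logarithm in Theorem 1. The lower bounds of Theorem 2 are for menus only. For dialogues, our results place the worst-case exponent between $1/2$ and $(m-1)/m$.

# Appendix

## A Omitted Proofs

We prove the lower bounds first. The two upper bounds share a lemma and are proved together in A.4.

### A.1 Preliminary Lemmas

For a price vector $a\in\mathbb R^m$, an action $b\in\mathbb R^m$, and a state $k$, let
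$$g(a,b)=\max_l\,(a_l+b_l),\qquad \operatorname{sl}(a,b,k)=g(a,b)-a_k-b_k\ \ge 0 .$$
We call $a_k+b_k$ the *score* of $k$ and $\operatorname{sl}(a,b,k)$ its *slack*. A state *wins* if its slack is zero.

Let $\beta$ be a probability measure on $I^m$, where $I$ is a compact interval, and put $W_\beta(a)=\int g(a,b)\,d\beta(b)$. Let $T_\beta(q)$ be the maximum of $\mathbb E[b_k]$ over couplings of $k\sim q$ and $b\sim\beta$. Kantorovich duality (Villani, 2009, Theorem 5.10) gives
$$T_\beta(q)=\min_{a\in\mathbb R^m}\{W_\beta(a)-a\cdot q\}.\tag{1}$$
The minimum is attained in $I^m$. Indeed, raising all coordinates of $a$ to at least $\max_k a_k-|I|$ does not change $W_\beta(a)$, and adding a constant vector does not change the objective. We call a minimizer a *clearing price* for $(q,\beta)$.

Under any coupling, the expected slack is $W_\beta(a)-a\cdot q-\mathbb E[b_k]$. Hence it vanishes if and only if the coupling is optimal and $a$ is a clearing price. Optimal couplings and clearing prices in $I^m$ can be chosen measurably in $q$ (Villani, 2009, Corollary 5.22; Aliprantis and Border, 2006, Theorem 18.19).

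**Lemma 1.** *For every decision problem, $V^*(A)=\sup_{\beta\in\Delta(A)}\int T_\beta\,d\mu$.*

*Proof.* An action $b$ chosen on the basis of a recommendation is independent of $s_1$. If $\beta$ is its law, then, given $s_1$, the pair $(\omega,b)$ is a coupling of $q$ and $\beta$. So the payoff is at most $\int T_\beta\,d\mu$. Conversely, given $\beta$, draw $b$ conditionally on $(\omega,q)$ according to an optimal coupling. Then $b$ has law $\beta$ given $s_1$, so it is a recommendation, and following it yields $\int T_\beta\,d\mu$. ∎

The next lemma produces decision problems in which the client's loss is proportional to the expected slack.

**Lemma 2.** *Let $\beta$ be a probability measure on a compact set $\mathcal A\subseteq[-4,4]^m$. Let $a(s_1)\in[-4,4]^m$ be a measurable choice of clearing prices for $(p(s_1),\beta)$. There is a decision problem such that every $\varepsilon$-optimal recommendation $s_2$ admits a rule $b(s_2)\in\mathcal A$ with*
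$$\mathbb E\big[\operatorname{sl}(a(s_1),b(s_2),\omega)\big]\le24\varepsilon .$$

*Proof.* Let $\kappa(b)=\mathbb E[g(a(s_1),b)]\in[-8,8]$. For each $b\in\mathcal A$, include the action paying $(12+b_k-\kappa(b))/24\in[0,1]$ in state $k$. By independence, $\mathbb E[\kappa(b(s_2))]=\mathbb E[g(a(s_1),b(s_2))]$ for every recommendation and every rule. The payoff is therefore
$$\tfrac1{24}\Big(12-\mathbb E[a_\omega(s_1)]-\mathbb E\big[\operatorname{sl}(a(s_1),b(s_2),\omega)\big]\Big).$$
Only the last term depends on the recommendation and the rule. It is zero for the recommendation built from $\beta$ as in Lemma 1. ∎

When applying the lemma, we specify clearing prices on a subset of the attribute values and use any measurable choice elsewhere.

### A.2 Proof of Theorem 1(i)

**Coordinates.** Pick a point $q^*$ of the open set that is interior to the simplex. For a small fixed $\gamma>0$, parametrize beliefs by
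$$q_1=q_1^*+\gamma(u+v),\qquad q_2=q_2^*+\gamma(u-v),\qquad q_k=q^*_k+\gamma w_k\quad(k\ge3).$$
Let $Q$ be the set of beliefs with $(u,v,w_3,\ldots,w_d)\in[-1,1]^d$. For small $\gamma$, there is $\rho>0$ such that $\mu\ge\rho\,du\,dv\,dw$ on $Q$.

**Ripples.** Let $K$ be a positive integer, chosen below. By Hoeffding's inequality, a Hamming ball of radius $K/4$ covers at most a fraction $\mathrm e^{-K/8}$ of $\{0,1\}^K$. Greedy selection thus gives a set $\mathcal C\subseteq\{0,1\}^K$ of at least $\mathrm e^{K/8}$ words at pairwise distance at least $K/4$.

Divide $[-1,1]$ into $K$ equal intervals. For $\theta\in\mathcal C$ and $v$ in the $i$th interval, put
$$\varphi_\theta(v)=\frac v4+\frac{\theta_i}{8\pi K}\sin\big(\pi K(v+1)\big).$$
This function is continuous, has slope in $[1/8,3/8]$, and increases from $-1/4$ to $1/4$. On each interval the sine integrates to $0$ and its square to $1/K$. Hence, for distinct $\theta,\theta'\in\mathcal C$ and every constant $t$,
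$$\int_{-1}^1(\varphi_\theta-\varphi_{\theta'}-t)^2\,dv\ \ge\ \frac1{256\pi^2K^2}.\tag{2}$$

**The decision problems.** The *sure action* $k$ has entry $0$ at $k$ and $-4$ elsewhere. The *duel* $(k,l,t)$ has entry $0$ at $k$, entry $t$ at $l$, and $-4$ elsewhere. On $Q$, define prices
$$a^\theta(q)=\big(0,\ u+\varphi_\theta(v),\ u-\varphi_\theta(v),\ w_3,\ldots,w_d\big).$$
They are at most $5/4$ in absolute value, so a state with entry $-4$ has slack at least $3/2$. In the duel $(k,l,t)$, state $k$ wins if $a_k-a_l>t$, state $l$ wins if $a_k-a_l<t$, and the loser has slack $|a_k-a_l-t|$.

Let $\beta_\theta$ consist of three parts:

- for each $k\geq1$, the duels $(k,0,t)$ with $t\in[-2,2]$ and mass $\gamma\,dt$;
- the duels $(1,2,2\varphi_\theta(r))$ with $r\in[-1,1]$ and mass $\gamma(1-\varphi_\theta'(r))\,dr$;
- the sure actions $k$, with mass $q_0^*-2d\gamma$ for $k=0$, mass $q^*_k-11\gamma/4$ for $k=1,2$, and mass $q_k^*-2\gamma$ for $k\ge3$.

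For small $\gamma$ this is a probability measure. At prices $a^\theta(q)$, the masses of the duels won by states $1$ and $2$ are
$$\gamma(u+\varphi_\theta(v)+2)+\gamma\big(\tfrac34+v-\varphi_\theta(v)\big)=\gamma\big(u+v+\tfrac{11}4\big),$$
$$\gamma(u-\varphi_\theta(v)+2)+\gamma\big(\tfrac34-v+\varphi_\theta(v)\big)=\gamma\big(u-v+\tfrac{11}4\big).$$
A state $k\geq3$ wins duels of mass $\gamma(w_k+2)$. Adding the sure actions, we see that the winner has law $q$, so $a^\theta(q)$ is a clearing price. Let $A_\theta$ be the decision problem given by Lemma 2, with $\mathcal A$ the support of $\beta_\theta$.

Call the duels $(1,0,t)$ and $(2,0,t)$ with $|t|\le3/4$ *central*.

**Step 1: central duels are used often.** Take an $\varepsilon$-optimal recommendation for $A_\theta$ and the random action $b$ given by Lemma 2. Let $\alpha$ be the probability that $b$ is central.

Let $Q^\pm$ be the part of $Q$ where $\pm u\in[1/8,1/4]$. There $|a_1^\theta|,|a_2^\theta|\le1/2$. Call a non-central action *high* if it is one of the sure actions $1,2$, a duel $(1,2,t)$, or a duel $(1,0,t)$ or $(2,0,t)$ with $t<-3/4$. Call the other non-central actions *low*. On $Q^\pm$, the slack is at least $1/4$ if $b$ is high and $\omega\notin\{1,2\}$. The same holds if $b$ is low and $\omega\in\{1,2\}$. Since $b$ is independent of $q$, Markov's inequality gives
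$$\mathbb P[\omega\in\{1,2\}\mid q\in Q^+]\le\mathbb P[b\text{ high}]+\alpha+96\varepsilon/\mu(Q^+),$$
$$\mathbb P[\omega\in\{1,2\}\mid q\in Q^-]\ge\mathbb P[b\text{ high}]-96\varepsilon/\mu(Q^-).$$
As $q_1+q_2=q_1^*+q_2^*+2\gamma u$, the first probability exceeds the second by at least $\gamma/2$. Thus $\alpha\ge\gamma/4$ for small $\varepsilon$, uniformly in $K$ and $\theta$.

**Step 2: a pattern fits at most two words.** A *pattern* is a measurable map $f\colon Q\to\Delta(\Omega)$. Define
$$S_\theta(f,b)=\int_Q\sum_kf_k(q)\operatorname{sl}(a^\theta(q),b,k)\,d\mu(q).$$
Let $\lambda=\rho/(2048\pi^2)$. Say that $f$ *fits* $\theta$ if $S_\theta(f,b)<\lambda K^{-2}$ for some central $b$.

Take $\theta\ne\theta'$ and central duels $b=(1,0,t)$ and $b'=(1,0,t')$. Put $h=t-\varphi_\theta(v)$ and $h'=t'-\varphi_{\theta'}(v)$, both of which lie in $[-1,1]$. For $u$ strictly between $h$ and $h'$, state $0$ wins one of the two duels, at its respective prices, and state $1$ wins the other. So for every state, the two slacks sum to at least $\min\{|u-h|,|u-h'|\}$. The integral of this quantity over such $u$ is $(h-h')^2/4$. By (2),
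$$S_\theta(f,b)+S_{\theta'}(f,b')\ge\frac\rho4\int_{-1}^1(h-h')^2\,dv\ge2\lambda K^{-2}.$$
The same holds for central duels $(2,0,t)$ and $(2,0,t')$, with $\varphi$ replaced by $-\varphi$. Hence $f$ fits at most one word through each of the two kinds of central duel.

**Step 3: counting bits.** Take a $B$-bit dialogue as in Definition 2, with transcript $y$. Let $\mathbb P_\theta$ be the law of $(\omega,s_1,y)$ under the client's strategy for $A_\theta$. Let $\mathbb P_0$ be the law when her replies are independent fair coin flips. The density $d\mathbb P_\theta/d\mathbb P_0$ equals $2^B$ on transcripts consistent with her strategy and $0$ on the others.

Let $f_y(q)$ be a jointly measurable version of the conditional law of $\omega$ given $(q,y)$ under $\mathbb P_0$. The density depends only on $y$, so this is also a version of the conditional law under every $\mathbb P_\theta$. Under $\mathbb P_\theta$, the variables $q$ and $y$ are independent, and so Lemma 2 gives $\mathbb E_\theta[S_\theta(f_y,b(y))]\le24\varepsilon$.

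Choose $K=\lfloor(\gamma\lambda/(192\varepsilon))^{1/2}\rfloor$. By Step 1 and Markov's inequality,
$$\mathbb P_\theta[f_y\text{ fits }\theta]\ge\frac\gamma4-\frac{24\varepsilon K^2}{\lambda}\ge\frac\gamma8 .$$
Therefore $\mathbb P_0[f_y\text{ fits }\theta]\ge2^{-B}\gamma/8$ for every $\theta\in\mathcal C$. By Step 2, these probabilities sum to at most $2$. Thus $2^B\ge\gamma\,\mathrm e^{K/8}/16$, which gives $B\ge c\,\varepsilon^{-1/2}$ for small $\varepsilon$. ∎

### A.3 Proof of Theorem 2(ii) and (iii)

Both parts follow from one construction.

**Lemma 3.** *Let $m\geq3$, let $L\ge2$ be an integer, and let $K=L^2$. There are a finite set $X$, a distribution $\nu\in\Delta(X)$, and beliefs $(q_x)_{x\in X}$ with the following property. Suppose that, for some $w\in(0,1]$, an attribute takes each value $x\in X$ with probability $w\nu(x)$ and then induces the belief $q_x$. Then*
$$M(\varepsilon)\ge K^d\log_2\frac{\sqrt L}{2\mathrm e}\qquad\text{whenever}\qquad\varepsilon\le\frac{w}{144\,(4K)^m}.$$

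*Proof.* Let $G=\{1,\ldots,K\}^d$ be the set of *sites*, and let $N=K^d$. As $d\ge2$, we can partition $G$ into blocks of $L$ sites so that the first coordinate is constant on each block. A *labeling* is a map $\theta\colon G\to\{1,\ldots,L\}$ that is bijective on every block. Let $\beta_\theta$ be uniform on the actions
$$b^\theta(j)=\frac1K\Big(0,\ j_1+\frac{\theta(j)}{4L},\ j_2,\ldots,j_d\Big),\qquad j\in G.$$
The set $X$ is the disjoint union of two groups. The distribution $\nu$ gives each group mass $1/2$, spread uniformly.

*Coarse values* are the points $x\in\{1,\ldots,2K\}^d$, with prices
$$a(x)=-\frac1K\Big(0,\ x_1+\frac12,\ldots,x_d+\frac12\Big).$$
If $j\le x$ coordinatewise, state $0$ wins $b^\theta(j)$. Otherwise, the smallest $k\geq1$ maximizing $j_k-x_k$ wins. This choice of winner does not depend on $\theta$. Let $q_x$ be its law for a uniform site $j$. Every state is chosen for some $j$ when $x=(1,\ldots,1)$, so the prior has full support. Comparing scores also shows that
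$$\operatorname{sl}(a(x),b^\theta(j),k)\ge\frac1{4K}\quad\text{if exactly one of }k=0\text{ and }j\le x\text{ holds}.\tag{3}$$

*Fine values* are the pairs $x=(i,r)\in\{1,\ldots,K\}\times\{1,\ldots,L\}$, with prices
$$a(x)=\Big(0,\ -\frac1K\Big(i+\frac{2r+1}{8L}\Big),\ -3,\ldots,-3\Big).$$
State $0$ wins if $j_1<i$, or if $j_1=i$ and $\theta(j)\le r$. Otherwise state $1$ wins. Every losing state has slack at least $1/(8KL)$. Again let $q_x$ be the law of the winner for a uniform site. It does not depend on $\theta$, because all labels are equally frequent in each slice $\{j_1=i\}$.

By construction, $a(x)$ is a clearing price for $(q_x,\beta_\theta)$, for every $x\in X$ and every $\theta$. Let $A_\theta$ be the problem given by Lemma 2.

Suppose that one recommendation $s_2$ is $\varepsilon$-optimal for both $A_\theta$ and $A_{\theta'}$. Let $J$ and $J'$ be the sites selected by the two rules of Lemma 2. From now on we condition on $s_1\in X$. Then $s_1$ has law $\nu$ and remains independent of $(J,J')$. Each rule has expected slack at most $24\varepsilon/w\le(4K)^{-m}/6$.

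**Step 1: $J$ is close to uniform.** For $x\in\{0,\ldots,K\}^d$, let
$$F(x)=\mathbb P[J\le x]-|\{j\in G:j\le x\}|/N .$$
Given a coarse value $s_1=x\in G$, the probabilities of $J\le x$ and of $\omega=0$ differ by $F(x)$. By (3), the expected slack is at least
$$\frac1{2(2K)^d}\cdot\frac1{4K}\sum_{x\in G}|F(x)|.$$
The difference $\mathbb P[J=j]-1/N$ is the alternating sum of $F$ over the $2^d$ points of $j-\{0,1\}^d$, and $F$ vanishes outside $G$. So if $\delta$ is the total variation distance between the law of $J$ and the uniform law, then $2\delta\le2^d\sum_{x\in G}|F(x)|$. The expected slack is thus at least $\delta(4K)^{-m}$, and $\delta\le1/6$.

**Step 2: the labelings usually agree at $J$.** Condition on a realization of $(J,J')$ with $\theta(J)\ne\theta'(J)$. We claim that the expected sum of the two slacks is at least $(4K)^{-m}$.

If $J\ne J'$, pick $k$ with $J_k\neq J'_k$. Consider the $K^{d-1}$ coarse values with $x_k=\min\{J_k,J'_k\}$ and all other coordinates above $K$. For each of them, exactly one of $J\le x$ and $J'\le x$ holds. By (3), one of the two slacks is at least $1/(4K)$, whatever the state. The expected sum is at least
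$$\frac{K^{d-1}}{2(2K)^d}\cdot\frac1{4K}=\frac1{2^{m+2}K^2}\ge(4K)^{-m}.$$

If $J=J'$, the two actions have different winners at the fine value $(J_1,\min\{\theta(J),\theta'(J)\})$. The expected sum is at least
$$\frac1{2KL}\cdot\frac1{8KL}=\frac1{16K^3}\ge(4K)^{-m},$$
where we use $m\geq3$. This proves the claim. It follows that $\mathbb P[\theta(J)\ne\theta'(J)]\le1/3$.

**Step 3: counting.** By the first two steps, $\theta$ and $\theta'$ differ on at most $N/2$ sites. One recommendation is therefore $\varepsilon$-optimal for at most $2^NL^{N/2}$ labelings. There are $(L!)^{N/L}\ge(L/\mathrm e)^N$ labelings, so a menu needs at least $(\sqrt L/(2\mathrm e))^N$ entries. ∎

For part (ii), take $w=1$ and the largest $L$ allowed by the lemma. Then $K$ is of order $\varepsilon^{-1/m}$, and the bound is of order $\varepsilon^{-d/m}\log(1/\varepsilon)$.

For part (iii), take the disjoint union of the constructions with $L_i=2^i$, $i\ge1$, using weights $w_i$ proportional to the summable sequence $i^{-m/d}$. The thresholds $\varepsilon_i=w_i(4K_i)^{-m}/144$ decrease to zero with bounded consecutive ratios. For large $i$ and $\varepsilon\in(\varepsilon_{i+1},\varepsilon_i]$, both $\varepsilon^{-d/m}$ and the bound of the lemma are of order $iK_i^d$. ∎

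### A.4 Proof of Theorems 1(ii) and 2(i)

We first reduce the problem to finding short lists of actions.

**Lemma 4.** *Suppose that, for every finitely supported probability measure $\beta$ on $[0,1]^m$, there is a probability measure $\beta'$ on at most $N$ points of its support with $\int T_{\beta'}\,d\mu\ge\int T_\beta\,d\mu-\varepsilon$. Then*
$$M(3\varepsilon)\le1+Nm\log_2(1+1/\varepsilon).$$

*Proof.* For every non-empty set $S$ of at most $N$ points of $\varepsilon\mathbb Z^m\cap[0,1]^m$, put an $\varepsilon$-optimal recommendation for $S$ on the menu. There are at most $(1+1/\varepsilon)^{mN}$ such sets.

Given $A$, round its payoffs down to multiples of $\varepsilon$. The resulting finite problem $\tilde A$ has $V^*(\tilde A)\ge V^*(A)-\varepsilon$. By Lemma 1 and the hypothesis, some $S\subseteq\tilde A$ with $|S|\le N$ has $V^*(S)\ge V^*(\tilde A)-\varepsilon$. Its menu entry satisfies $V(A,s_2)\ge V(S,s_2)\ge V^*(A)-3\varepsilon$. ∎

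The next lemma thins out $\beta$ while controlling the increments of $W_\beta$. A *shape* is a vector $\ell\in\{0,1,2,\ldots\}^d$. We write $|\ell|=\sum_i\ell_i$ and $\bar\ell=\max_i\ell_i$. Let $e_k$ be the $k$th unit vector.

**Lemma 5.** *Let $\beta$ be a finitely supported probability measure on $[0,1]^m$, let $\psi$ be a real function on its support, and let $\tau_\ell\in[0,\infty]$ be given for each shape. There is a probability measure $\beta'$ on at most*
$$2+m\,6^d\sum_\ell\min\{2^{|\ell|},1/\tau_\ell\}\tag{4}$$
*points of that support such that $\int\psi\,d\beta'=\int\psi\,d\beta$ and the function $\Gamma=W_{\beta'}-W_\beta$ satisfies*
$$\Gamma(a+2^{-j}e_k)-\Gamma(a)\ge-2^{d-j}\sum_{\bar\ell\le j}\tau_\ell\tag{5}$$
*for all $j\ge1$, $k\in\Omega$, and $a\in2^{-j}\mathbb Z^m$.*

*Proof.* We may assume that (4) is finite, since otherwise $\beta'=\beta$ works. For each state $k$, let $z^k(b)=(b_l-b_k)_{l\ne k}\in[-1,1]^d$.

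A *box of shape $\ell$* is a product of half-open dyadic intervals in $[-1,2)$ of lengths $2^{-\ell_1},\ldots,2^{-\ell_d}$. There are $3^d2^{|\ell|}$ such boxes, and they are disjoint. Call a box $R$ *heavy for $k$* if $\beta(z^k\in R)>\tau_\ell$. At most $3^d\min\{2^{|\ell|},1/\tau_\ell\}$ boxes of shape $\ell$ are heavy for $k$.

To a box $R$ with upper corner $r$ we attach $2^d$ *test functions*:
$$\mathbf 1_R(z)\qquad\text{and}\qquad\mathbf 1_R(z)\min_{i\in I}(r_i-z_i),\quad\emptyset\ne I\subseteq\{1,\ldots,d\}.$$
We require $\beta'$ to preserve the mean of $\psi$. For each $k$ and each box heavy for $k$, we also require it to preserve the means of the test functions evaluated at $z^k(b)$. By Carathéodory's theorem, $n$ means can be preserved using at most $n+1$ support points. This gives (4).

To prove (5), let $\eta=2^{-j}$, $z=z^k(b)$, and $t=(a_k+\eta-a_l)_{l\ne k}\in\eta\mathbb Z^d$. Then
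$$g(a+\eta e_k,b)-g(a,b)=\min\Big\{\eta,\ \min_i(t_i-z_i)_+\Big\}.\tag{6}$$
If some $t_i\le-1$, this vanishes identically. Replacing $t_i$ by $\min\{t_i,2\}$ does not change it. So we assume $-1<t_i\le2$ for all $i$.

Remove from $[-1,t_i)$ its final interval $[t_i-\eta,t_i)$. Cut the remainder, from left to right, into at most two unit intervals and at most one dyadic interval of each length $1/2,\ldots,\eta$. Counting the final interval, each length occurs at most twice. Taking products partitions $\prod_i[-1,t_i)$ into boxes with $\bar\ell\le j$, at most $2^d$ of each shape.

The function (6) vanishes outside these boxes. For one of the boxes, let $I$ be the set of coordinates in which it uses the final interval. On this box, (6) equals $\eta$ if $I$ is empty and $\min_{i\in I}(r_i-z_i)$ otherwise. A heavy box therefore contributes equally to the integrals of (6) under $\beta$ and $\beta'$. Any other box contributes at most $\eta\tau_\ell$ under $\beta$ and at least $0$ under $\beta'$. Summing over the boxes gives (5). ∎

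*Proof of Theorem 2(i).* Implicit constants in this proof depend only on $m$. Apply Lemma 5 with $\psi=g(0,\cdot)$, so that $\Gamma(0)=0$. A point $a\in[0,1)^m$ with finite binary expansion is reached from $0$ by at most $m$ steps of each size $1/2,1/4,\ldots$, taken in this order. By (5) and continuity,
$$\Gamma(a)\ge-m2^{d+1}\sum_\ell2^{-\bar\ell}\tau_\ell\qquad\text{for all }a\in[0,1]^m.\tag{7}$$

Fix an integer $n\ge1$ and let $\alpha=1/(4d)$. For a shape $\ell$, write $r=\bar\ell-n$ and $h=d\bar\ell-|\ell|\geq 0$. Choose
$$\tau_\ell=0\quad\text{if }r\le0,\qquad\tau_\ell=2^{-nd+r/2-\alpha h}\quad\text{if }r\ge1 .$$
For any $c>0$, the sum of $2^{-ch}$ over the shapes with a given $\bar\ell$ is at most $(1-2^{-c})^{-d}$. The sum in (7) is thus
$$O\Big(2^{-nm}\sum_{r\ge1}2^{-r/2}\Big)=O(2^{-nm}).$$
In the sum in (4), the shapes with $r\le0$ contribute at most $2^{(n+1)d}$. For $r\geq1$,
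$$\min\{2^{|\ell|},1/\tau_\ell\}\le2^{\alpha|\ell|}\tau_\ell^{\alpha-1}\le2^{nd-r/8-\alpha^2h},$$
and these terms also sum to $O(2^{nd})$.

So $\beta'$ has $O(2^{nd})$ atoms. The minimum in (1) is attained in $[0,1]^m$, so (7) gives $T_{\beta'}(q)\ge T_\beta(q)-O(2^{-nm})$ for every $q$. Hence the hypothesis of Lemma 4 holds with $N=O(\varepsilon^{-d/m})$, and the bound follows. ∎

*Proof of Theorem 1(ii).* Implicit constants may now also depend on the bound on the density. Let $\delta=\sqrt\varepsilon$, and choose $n$ so that $\eta=2^{-n}\in(\varepsilon/2,\varepsilon]$. Given $\beta$, let $a(q)\in[0,1]^m$ be measurable clearing prices. Apply Lemma 5 with
$$\psi(b)=\int g(a(q),b)\,d\mu(q),\qquad\tau_\ell=\frac{\delta}{d\,2^d(n+1)^d}\ \text{ if }\bar\ell\le n,\qquad\tau_\ell=\infty\ \text{ otherwise}.$$
Then $\beta'$ has $O(n^{2d}/\delta)$ atoms, and $\int\Gamma(a(q))\,d\mu(q)=0$.

By (5), a step $\eta e_k$ on the grid $\eta\mathbb Z^m$ lowers $\Gamma$ by at most $\eta\delta/d$. Adding a constant vector does not change $\Gamma$. Write $\operatorname{osc}(a)=\max_ka_k-\min_ka_k$. Up to a constant vector, a grid point $a'$ is reached from a grid point $a$ in at most $d\operatorname{osc}(a'-a)/\eta$ steps. Rounding a point down to the grid changes $\Gamma$ by at most $\eta$, and rounding both points changes the oscillation by at most $2\eta$. Consequently, for all $a,a'\in\mathbb R^m$,
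$$\Gamma(a')\ge\Gamma(a)-\delta\operatorname{osc}(a'-a)-4\eta.\tag{8}$$

Extend $T_\beta$ to the hyperplane $\{\sum_kq_k=1\}$ by $T(q)=\min_{a\in[0,1]^m}\{W_\beta(a)-a\cdot q\}$. This function is concave. For each vector $\xi=e_k-e_l$, let
$$\Delta_\xi(q)=2T(q)-T(q+\delta\xi)-T(q-\delta\xi)\ \geq0 .$$
Fix $q\in\Delta(\Omega)$, let $a=a(q)$, and let $a'\in[0,1]^m$ be a clearing price for $(q,\beta')$. Choose $\xi$ with $\operatorname{osc}(a'-a)=(a'-a)\cdot\xi$. By (8),
$$\begin{aligned}T_{\beta'}(q)&=W_\beta(a')-a'\cdot q+\Gamma(a')\\&\ge W_\beta(a')-a'\cdot(q+\delta\xi)+\delta\,a\cdot\xi+\Gamma(a)-4\eta\\&\ge T(q)-\Delta_\xi(q)+\Gamma(a)-4\eta .\end{aligned}$$
The last line uses $W_\beta(a')-a'\cdot(q+\delta\xi)\ge T(q+\delta\xi)$ and $\delta\,a\cdot\xi\ge T(q-\delta\xi)-T(q)$. Integrating, we get
$$\int T_{\beta'}\,d\mu\ge\int T_\beta\,d\mu-\sum_\xi\int\Delta_\xi\,d\mu-4\eta .$$

The function $t\mapsto T(q+t\xi)$ is concave with slopes in $[-1,1]$, so its second derivative is a measure of total variation at most $2$. Its second difference is the convolution of this measure with the tent $(\delta-|t|)_+$. Hence $\int_{\mathbb R}\Delta_\xi(q+t\xi)\,dt\le2\delta^2$. Since $\mu$ has a bounded density on the simplex, Fubini's theorem gives $\int\Delta_\xi\,d\mu=O(\delta^2)$.

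The total loss is therefore $O(\varepsilon)$. After rescaling $\varepsilon$ by a constant, the hypothesis of Lemma 4 holds with $N=O(\varepsilon^{-1/2}\log^{2d}(1/\varepsilon))$. As $2d+1=2m-1$, the bound follows. ∎
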